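# Two Summaries Suffice for Supervised Summarization: A Polynomial-Time Algorithm and an Exponential Statistical Query Lower Bound for One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a summarizer can be learned efficiently from datasets and their summaries when nobody says which representative stands for which point. We assume that the facility location recovery conditions of Xu and Elhamifar hold after an unknown linear map, and that an annotator picks a random representative from each hidden group. The answer depends on whether each training dataset is summarized once or twice. With two independent summaries, we give a polynomial-time algorithm that learns to recover all groups of new datasets exactly. It works for every data distribution and for unknown annotator preferences that give each point some chance of being picked. With one summary, polynomially many examples still suffice statistically. Yet every statistical query algorithm needs exponentially many queries or exponentially small tolerance, even for a rank-one map and a uniformly random annotator. Annotators who always agree do not help either, under a standard cryptographic assumption. The algorithm rests on an identity that turns the disagreement between two summaries into an unbiased estimate of a triplet loss on the hidden groups.

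## 1 Introduction

Subset selection reduces a dataset to a few representative points. When the dataset is an instructional video, for example, a good summary contains one segment from each key-step. Whether a utility function such as facility location finds such a summary depends on the representation of the data, so it is natural to learn the representation from summaries made by people.

**Supervised Subset Selection.** Existing methods fit determinantal point processes (DPPs) [2] or mixtures of submodular functions [3] to human summaries. Xu and Elhamifar [1] took a more theoretical route. They gave three conditions under which the convex relaxation of facility location recovers a prescribed summary, and trained a representation to satisfy them. The conditions involve the assignments of points to representatives, which a summary does not contain. Their algorithm therefore alternates between guessing the assignments and updating the representation, with no guarantee of convergence or generalization. This leaves a basic question open: *if a representation satisfying the conditions exists, can one efficiently learn to summarize new datasets from summaries alone?*

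**One Summary versus Two.** We answer this question for linear maps of arbitrary fixed features, the setting called SupFL(L) in [1]. Annotators choose one representative per group, but need not choose the same one.

| Supervision for each training dataset | Learning to summarize new datasets |
|---|---|
| The ground-truth summary, repeated any number of times | Hard for statistical queries (Theorem 3), and for all polynomial-time algorithms under a cryptographic assumption (Proposition 2) |
| One random summary | Polynomially many examples suffice (Proposition 1), but exponentially hard for statistical queries (Theorem 3) |
| Two independent random summaries | Polynomial time, by statistical queries, for every distribution (Theorems 1 and 2) |

Two summaries do not reveal the groups of a dataset. If they disagree on $k$ groups, there are $k!$ ways to match the choices, and most points may appear in neither summary. The second summary helps because it makes the contributions of the wrong matches cancel in expectation. For the lower bound, we construct datasets in which the randomness of a single annotator leaves almost no trace in any one statistic.

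**Remark 1** *Recovery guarantees for exemplar clustering [4, 5] take the dissimilarities as given, and metric learning through facility location [6] takes the assignments as given. Supervision by one random member of each hidden group is studied experimentally in [7]. Such a summary is a sample from a DPP, and the pairwise part of our identity is the covariance formula behind the moment method of [8]. That method uses many samples from one ground set, whereas we see each ground set only twice. The statistical value of repeated labels is studied in [9, 10]; the separation here is computational. Other forms of ambiguous supervision are known to be tractable when the ambiguity is independent of the example [11], and hard for arbitrary bags of instances [12].*

**Remark 2** *We know of no earlier polynomial-time learning guarantee, or lower bound, for the problem of [1]. Several of our tools are known. Linear constraints can be learned by statistical queries [13] with logarithmic dependence on the margin [14, 15]; we include a short proof, using shallow cuts [16], of the version we need. The nesting of strictly separated clusters is used in [17]. Our lower bound follows the hidden-direction method [18, 19], with discrete Gaussians as in [20]; see [21] for a related use of the method. Its new ingredient is a distribution that hides a collision between two points while treating the two symmetrically.*

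**Paper Organization.** Section 2 reviews facility location and statistical queries. Section 3 gives the model and the algorithm, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the supplementary materials that follow the references.

## 2 Background on Subset Selection

**Facility Location.** Let $\mathcal Y=(y_1,\dots,y_N)$ be a dataset with dissimilarities $d_{ij}$, and write $[N]=\{1,\dots,N\}$. Uncapacitated facility location is the problem

$$\min_{\mathcal S\subseteq[N]}\ \lambda|\mathcal S|+\sum_{j}\min_{i\in\mathcal S}d_{ij}. \tag{1}$$

**Sparse Convex Relaxation.** The relaxation used in [1, 4] is

$$\min_{z\ge0}\ \lambda\sum_i\max_j z_{ij}+\sum_{i,j}d_{ij}z_{ij}\quad\text{s.t.}\quad\sum_i z_{ij}=1\ \ \forall j. \tag{2}$$

Let $\{\mathcal G_i\}_{i\in\mathcal R^*}$ be a partition of $[N]$ into groups, with $i\in\mathcal G_i$. The medoid, inter-cluster and intra-cluster conditions of [1] require that, for all $i\in\mathcal R^*$, $j,j'\in\mathcal G_i$ and $k\notin\mathcal G_i$,

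$$\text{(C1)}\ \sum_{l\in\mathcal G_i}d_{il}\le\sum_{l\in\mathcal G_i}d_{jl},\qquad \text{(C2)}\ d_{kj}>\frac{\lambda}{|\mathcal G_i|}+d_{ij},\qquad \text{(C3)}\ d_{j'j}\le\frac{\lambda}{|\mathcal G_i|}+d_{ij}.$$

Under these conditions, assigning each $\mathcal G_i$ to $i$ is optimal for (2), and $\mathcal R^*$ is optimal for (1) [1, Theorem 1 and Corollary 1]. The training loss of [1] is a weighted sum of the violations of (C1)–(C3).

**Statistical Queries.** A statistical query (SQ) algorithm [13] submits functions $f$ of an example, with values in $[-1,1]$. For each it receives $\mathbb E f$ up to an adversarial error of at most $\tau$, the tolerance. Its computation is unrestricted. The model covers moment methods, and also gradient and alternating methods that use the data through averages of limited precision.

## 3 Supervised Facility Location from Two Summaries

### 3.1 Problem Setting

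We set $\lambda=1$, since the scale can be absorbed in the representation. A *task* is a distribution over instances. An *instance* consists of a dataset of $N$ points in $\mathbb R^n$, $n\ge2$, its ground-truth representatives $\mathcal R^*$, their groups, and preferences $p_1,\dots,p_N$. We write $\mathcal G(j)$ for the group containing $j$, and $i\sim j$ when $\mathcal G(i)=\mathcal G(j)$.

For $\Gamma\ge N$, a task is *$\Gamma$-realizable* if there is a matrix $A$ with $\|A\|_F\le\Gamma$ such that, almost surely,

- every point has norm at most $\Gamma$, and
- (C1)–(C3) hold for $d_{ij}=\|A(y_i-y_j)\|_2$, with slack at least $1/\Gamma$ in (C2).

Our running time is polynomial in $\log\Gamma$, so the slack may be exponentially small. The number, sizes and locations of the groups may change from one dataset to the next.

An *annotator* picks at most one point from each group, independently across groups, and picks $j$ with probability $p_j$. We assume $p_j\ge\rho>0$. Otherwise the preferences are arbitrary and unknown, and may depend on the dataset. The annotator is *complete* if no group is ever skipped, and *uniform* if $p_j=1/|\mathcal G(j)|$.

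A training example is a dataset drawn from the task together with one summary $\mathcal R$, or with two summaries $\mathcal R,\mathcal R'$ drawn independently given the instance. The learner sees nothing else. A summary is *correct* if it contains exactly one point of every group.

### 3.2 Proposed Learning Framework

Let $r_j$ and $r'_j$ be the indicators of $j\in\mathcal R$ and $j\in\mathcal R'$. Add a dummy index $0$ in a group of its own, with $r_0=p_0=1$. For $i,j\in[N]$ and $k\in\{0,\dots,N\}\setminus\{i,j\}$, define the observable weights

$$\xi_{ijk}=-\tfrac12(r_i-r_i')(r_j-r_j')\,r_k\quad(i\ne j),\qquad\qquad \xi_{iik}=r_ir_k. \tag{3}$$

**Lemma 1** *Given the instance, the mean of $\xi_{ijk}$ is $\prod_{l\in\{i,j,k\}}p_l\ge\rho^3$ if $i\sim j\not\sim k$, and is zero otherwise.*

The weights can be negative. In expectation, however, they select exactly the triplets that a learner who knew the groups would use. This gives a loss without assignments for any representation, including a deep network.

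**Corollary 1** *For any dissimilarities $d^\Theta$ computed from the dataset, the loss*

$$\mathcal L(\Theta)=\sum_{i,j\in[N]}\ \sum_{k\in[N]\setminus\{i,j\}}\xi_{ijk}\,\big(1+d^\Theta_{ij}-d^\Theta_{ik}\big)_+$$

*has expectation between $\rho^3$ times and one times the expected triplet loss $\sum_{i\sim j\not\sim k}(1+d^\Theta_{ij}-d^\Theta_{ik})_+$ of the true groups.*

Ordering triplets correctly does not tell us where a group ends. For this we use the adaptive margin $\lambda/|\mathcal G_i|$ of [1]. For $M\succeq0$, put $D_{ij}=(y_i-y_j)^\top M(y_i-y_j)$. For a point $i$ and a set $\mathcal H\ni i$, consider the following tests, over all $j\in\mathcal H$ and $k\in[N]\setminus\mathcal H$:

$$\text{(T1)}\ D_{ij}<D_{ik},\qquad \text{(T2)}\ D_{ij}<\frac{4}{|\mathcal H|^2},\qquad \text{(T3)}\ D_{ik}>\frac1{|\mathcal H|^2}.$$

The tests are linear in $M$ and do not involve the medoid. Call $\mathcal H$ *tight* if (T1) and (T2) hold for every $i\in\mathcal H$. The *decoder* returns, for each point $i$, the largest tight set containing it. Such a set consists of the points nearest to $i$, so there are only $N$ candidates to check.

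---

**Algorithm 1: Facility Location Learning from Two Summaries**

**Input:** Examples $(\mathcal Y,\mathcal R,\mathcal R')$ and parameters $\Gamma,\rho,\varepsilon,\delta$.

1. Give each constraint $D_{ij}<D_{ik}$, $k\ne0$, the weight $\xi_{ijk}$. Find $M_1\succeq0$ for which the expected weight of the violated constraints is small.
2. In each further example and for each $i$, list the points as $o_1=i,o_2,\dots,o_N$ by increasing $M_1$-distance from $i$. Put $o_{N+1}=0$.
3. For each $g\in[N]$, give the constraints (T1)–(T3) for $i$ and $\{o_1,\dots,o_g\}$ the weight $\xi_{i\,o_g\,o_{g+1}}$.
4. Find $M\succeq0$ for which the expected weight of the violated constraints of Step 3 is small.

**Output:** $M$, that is, the representation $y\mapsto M^{1/2}y$.

---

Steps 1 and 4 use the cutting-plane method of Lemma 4 in the supplementary materials.

**Theorem 1** *For every $\Gamma$-realizable task, Algorithm 1 uses $\mathrm{poly}(n,N,1/\rho,1/\varepsilon,\log\Gamma,\log(1/\delta))$ two-summary examples and arithmetic operations. With probability at least $1-\delta$, it returns $M$ such that, on a new dataset and with probability at least $1-\varepsilon$, the decoder returns exactly the true groups. It can be run as an SQ algorithm with polynomially many queries of inverse-polynomial tolerance.*

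Taking any point from each decoded group gives a correct summary. By (T1), assigning points to their nearest representative then reproduces the groups. Thus the precision and recall used in [1] both equal one, and the number of representatives need not be supplied.

One may also want the program (2) itself to recover the particular points $\mathcal R^*$. This is possible for squared distances, when annotators deviate from the ground truth at a known rate $\eta\in(0,1)$:

$$p_j=(1-\eta)\,\mathbf 1[j\in\mathcal R^*]+\eta/|\mathcal G(j)|. \tag{4}$$

**Theorem 2** *Suppose the task is $\Gamma$-realizable with $d_{ij}=\|A(y_i-y_j)\|_2^2$ in place of the Euclidean distance, and the preferences are (4). Suppose all of (C1)–(C3) have slack $1/\Gamma$, except the cases of (C1) that are identities ($j=i$ or $|\mathcal G_i|=2$). Then, in time $\mathrm{poly}(n,N,1/\eta,1/(1-\eta),1/\varepsilon,\log\Gamma,\log(1/\delta))$ and with probability at least $1-\delta$, one can learn from two-summary examples a linear map under which (C1)–(C3) hold on a new dataset with probability at least $1-\varepsilon$. On those datasets the loss of [1] is zero, and $\mathcal R^*$ solves (1) and (2).*

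## 4 Limits of Learning from One Summary

One summary per dataset carries enough information.

**Proposition 1** *For $\Gamma$-realizable tasks with complete annotators, an exponential-time algorithm achieves the recovery guarantee of Theorem 1 from $O\big(\rho^{-2}\varepsilon^{-1}(n^2\log(n\Gamma)+\log(1/\delta))\big)$ one-summary examples.*

Efficient SQ algorithms cannot extract this information.

**Theorem 3** *There is $c>0$ such that, for all large $n$, there is a finite family of $8n$-realizable tasks in $\mathbb R^{n+1}$ with the following properties. Each task has $N\le n$, a rank-one map $A$, groups of size at most two, and a uniform annotator, so $\rho=1/2$. Consider any SQ algorithm that makes at most $e^{cn}$ queries of tolerance at least $e^{-cn^{2/7}}$ to one-summary examples, and outputs an arbitrary summarizer. For a random task of the family and suitable valid answers, with probability $1-o(1)$ the summarizer is correct on at most an $n^{-1/2}$ fraction of new datasets.*

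*The same holds if the summary is $\mathcal R^*$ itself or is drawn from (4). The tasks also satisfy the geometric assumptions of Theorem 2.*

By Theorem 1, the same tasks are learned from two summaries with polynomially many queries of inverse-polynomial tolerance. Hence the number of summaries per dataset needed for efficient SQ learning is exactly two.

For summaries without randomness, the hardness extends beyond the SQ model. We use the assumption of Daniely and Vardi [22] that local pseudorandom generators with polynomial stretch exist. It says that for every $s>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Given $n^s$ independent uniform $k$-tuples $S$ of distinct indices, no polynomial-time algorithm distinguishes the bits $P(x_S)$, for a hidden uniform $x\in\{0,1\}^n$, from uniform bits with advantage above $1/3$.

**Proposition 2** *Under this assumption, no algorithm running in time $\mathrm{poly}(n,N,\Gamma)$ does either of the following on all $\Gamma$-realizable tasks, with $\varepsilon=\delta=1/20$:*

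*(a) learn to output correct summaries from examples $(\mathcal Y,\mathcal R^*)$;*

*(b) learn to output $\mathcal R^*$ itself, even from examples that contain both $\mathcal R^*$ and the groups.*

Part (a) concerns the original setting of [1]. In part (b) the learner can generate any number of summaries from (4), so the squared distance in Theorem 2 cannot be replaced by the Euclidean distance.

**Remark 3** *The summaries in Theorem 3 contain all points but one. This is not essential. Repeating every point $m$ times and dividing $A$ by $m$ preserves (C1)–(C3), and a uniform summary of the new dataset is obtained from the old one by choosing copies at random. So the bound also holds for summaries containing at most a $1/m$ fraction of the data.*

## 5 Conclusions

The recovery conditions of [1] do not by themselves make summarization efficiently learnable, but they do once each training dataset has two independent summaries. This suggests keeping the summaries of different annotators separate, since merging them discards the signal that Lemma 1 uses.

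The results have limits. The algorithm needs the two annotators to share their preferences and to choose independently across groups. For deep networks we obtain an unbiased loss but no optimization guarantee. The lower bounds concern exact recovery, and for one random summary they are proved only in the SQ model.

## References

[1] C. Xu and E. Elhamifar. Deep supervised summarization: Algorithm and application to learning instructions. NeurIPS, 2019.

[2] B. Gong, W.-L. Chao, K. Grauman and F. Sha. Diverse sequential subset selection for supervised video summarization. NeurIPS, 2014.

[3] M. Gygli, H. Grabner and L. Van Gool. Video summarization by learning submodular mixtures of objectives. CVPR, 2015.

[4] E. Elhamifar, G. Sapiro and S. S. Sastry. Dissimilarity-based sparse subset selection. IEEE TPAMI, 2016.

[5] A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. Information and Computation, 2015.

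[6] H. O. Song, S. Jegelka, V. Rathod and K. Murphy. Deep metric learning via facility location. CVPR, 2017.

[7] N. Mizrachi, N. Har-Tuv and S. Shalev-Shwartz. Contextual Plackett-Luce: An efficient neural model for probabilistic sequence selection under ambiguity. arXiv:2605.09112, 2026.

[8] J. Urschel, V.-E. Brunel, A. Moitra and P. Rigollet. Learning determinantal point processes with moments and cycles. ICML, 2017.

[9] C. Cheng, H. Asi and J. Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.

[10] A. Khetan, Z. C. Lipton and A. Anandkumar. Learning from noisy singly-labeled data. ICLR, 2018.

[11] D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Efficient algorithms for learning from coarse labels. COLT, 2021.

[12] P. Auer, P. M. Long and A. Srinivasan. Approximating hyper-rectangles: Learning and pseudorandom sets. JCSS, 1998.

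[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[14] A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[15] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Mathematical Programming, 2008.

[16] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[17] M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. STOC, 2008.

[18] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[19] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM, 2017.

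[20] I. Diakonikolas and D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.

[21] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT, 2024.

[22] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

---

# Supplementary Materials

## 1 Proofs of the Learning Guarantees

*Proof of Lemma 1.* The case $i=j$ is immediate, so let $i\ne j$.

Suppose $i\not\sim j$. Then $k$ shares a group with at most one of them, so one of them, say $i$, shares a group with neither of the other two indices. The factor $r_i-r_i'$ has mean zero and is independent of the other factors. Hence the mean is zero.

Suppose $i\sim j$. Then $r_ir_j=r_i'r_j'=0$, so $\xi_{ijk}=\frac12(r_ir_j'+r_i'r_j)r_k$. This vanishes if $k\sim i$, and has mean $p_ip_jp_k$ otherwise. ∎

Corollary 1 follows by conditioning on the instance. For Theorem 1 we show that the tests are feasible, that they determine the groups, and that they can be solved from averages. Put $r=1/(100N^2\Gamma^4)$. Balls of symmetric matrices are taken in the Frobenius norm.

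**Lemma 2** *For a $\Gamma$-realizable task there is a ball $B$ of radius $r$, consisting of positive semidefinite matrices of norm at most $\Gamma^2+n$, such that almost surely every $M\in B$ satisfies (T1)–(T3) for all pairs $(i,\mathcal G(i))$.*

*Proof.* Take a group of size $g$ with representative $a$, members $i,j$, and an outside point $k$. Since $d_{aa}=0$, (C3) gives $d_{ai}\le1/g$. Using (C3) again and then (C2),

$$d_{ij}\le\frac1g+d_{ai}\le\frac2g,\qquad d_{ik}\ge\frac1g+d_{ai}+\frac1\Gamma\ge\max\Big\{d_{ij},\frac1g\Big\}+\frac1\Gamma.$$

Let $\omega=1/(4\Gamma^2)$. Squaring gives $d_{ij}^2\le4/g^2$ and $d_{ik}^2\ge\max\{d_{ij}^2,g^{-2}\}+4\omega$. So $(1-\omega)A^\top A$ satisfies (T1), (T2) and (T3) with slacks at least $3\omega$, $4\omega/N^2$ and $2\omega$.

Center $B$ at $(1-\omega)A^\top A+rI$. Each $M\in B$ is $(1-\omega)A^\top A$ plus a matrix between $0$ and $2rI$. This increases each $D_{ij}$ by at most $8r\Gamma^2<\omega/N^2$, so the tests still hold. ∎

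**Lemma 3** *If (T1)–(T3) hold for all pairs $(i,\mathcal G(i))$, the decoder returns the true groups.*

*Proof.* Every group is tight. Two tight sets $\mathcal H,\mathcal H'$ with a common point $i$ are nested. Otherwise, points $k\in\mathcal H\setminus\mathcal H'$ and $k'\in\mathcal H'\setminus\mathcal H$ would give $D_{ik}<D_{ik'}<D_{ik}$.

So a tight set $\mathcal H$ that strictly contains a group is a union of at least two groups. The smallest of them, $\mathcal G$, has $|\mathcal G|\le|\mathcal H|/2$. For $i\in\mathcal G$ and $k\in\mathcal H\setminus\mathcal G$, (T3) gives $D_{ik}>|\mathcal G|^{-2}\ge4|\mathcal H|^{-2}$. This contradicts (T2) for $\mathcal H$. ∎

Identify the symmetric matrices with $\mathbb R^m$, where $m=n(n+1)/2$.

**Lemma 4** *Let $\nu$ be a finite nonnegative measure on affine functions $\ell:\mathbb R^m\to\mathbb R$. Suppose $\nu$-almost every $\ell$ is positive on a ball $B$ of radius $r$, consisting of positive semidefinite matrices of norm at most $R\ge 2r$. Suppose an oracle returns $\int F\,d\nu$ within $\varepsilon/(20m^3)$ for any $F$ with $|F|\le2$. Then $\mathrm{poly}(m,\log(R/r))$ calls and arithmetic operations suffice to find $M\succeq0$ with*

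$$V(M):=\nu\{\ell:\ell(M)\le0\}\le\varepsilon.$$

*Proof.* We maintain an ellipsoid $\{M+Qz:\|z\|\le1\}$ containing $B$, starting from the ball of radius $R$. If $M\not\succeq0$, Gaussian elimination finds $v$ with $v^\top Mv<0$, which gives a central cut.

Otherwise put $\alpha=\varepsilon/(20m^2)$ and estimate $V(M)$. If the estimate is at most $\varepsilon-\alpha$, return $M$. If not, then $V(M)\ge\varepsilon/2$.

Almost every violated $\ell$ is nonconstant, because it is positive on $B$. For such $\ell$ let $e(\ell)=Q^\top\nabla\ell/\|Q^\top\nabla\ell\|$, and let $e(\ell)=0$ for constant $\ell$. If $M+Qz\in B$, then $\ell(M+Qz)>0\ge\ell(M)$, so $\langle e(\ell),z\rangle>0$. For $s\in[m]$ define

$$g^{s,\pm}=\int_{\ell(M)\le0}\big(1\pm e_s(\ell)\big)\,e(\ell)\,d\nu.$$

The factors $1\pm e_s$ are nonnegative, so $\langle g^{s,\pm},z\rangle\ge0$ whenever $M+Qz\in B$. Also,

$$\sum_s\big(g^{s,+}-g^{s,-}\big)_s=2\int_{\ell(M)\le0}\|e(\ell)\|^2d\nu=2V(M).$$

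Hence one of these $2m$ vectors has norm at least $V(M)/m\ge\varepsilon/(2m)$.

The oracle estimates each vector within Euclidean distance $\alpha$. The longest estimate $\hat g$ has norm at least $\varepsilon/(4m)$. Therefore

$$\langle\hat g,z\rangle\ge-\alpha\ge-\|\hat g\|/(5m)\qquad\text{whenever }M+Qz\in B.$$

This is a shallow cut. For a unit vector $w$, the set $\{z:\|z\|\le1,\ \langle w,z\rangle\ge-1/(5m)\}$ lies in an explicit ellipsoid whose volume is $1-\Omega(1/m)$ times that of the unit ball [16, Chapter 3]. Since $B$ is never cut, the process stops within $O(m^2\log(R/r))$ rounds. ∎

*Proof of Theorem 1.* We write each constraint as $\ell(M)>0$. In either stage, an example has at most $T=2N^4$ constraints, with weights in $[-1,1]$. We answer an oracle call by averaging $\sum_\ell\xi_\ell F(\ell)$ over fresh examples. This sum is bounded by $2T$. So by Hoeffding's inequality, polynomially many examples give any inverse-polynomial accuracy in all calls, with probability $1-\delta$. After scaling, each average is also a statistical query.

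*Step 1.* By Lemma 1, the average is unbiased for $\int F\,d\nu_1$. Here $\nu_1$ is the expectation over instances of a measure that gives weight at least $\rho^3$ to each constraint $D_{ij}<D_{ik}$ with $i\sim j\not\sim k$, and no weight to the others. Lemmas 2 and 4 give $M_1$ with violated weight at most $\rho^3\varepsilon_1$, where $\varepsilon_1$ is chosen below. Call an instance *good* if $M_1$ satisfies (T1) for all $(i,\mathcal G(i))$. An instance is good with probability at least $1-\varepsilon_1$.

*Steps 2–4.* On a good instance, $\mathcal G(i)$ is an initial segment of the list of $i$. So $i\sim o_g\not\sim o_{g+1}$ holds exactly when $\{o_1,\dots,o_g\}=\mathcal G(i)$. By Lemma 1, the tests for $(i,\mathcal G(i))$ have mean weight at least $\rho^3$, and all other tests have mean weight zero.

Let $\nu_2$ be the resulting measure, with only good instances contributing. It satisfies the hypothesis of Lemma 4, by Lemma 2. Our averages estimate $\int F\,d\nu_2$ with bias at most $2T\varepsilon_1$. Put

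$$\varepsilon_2=\rho^3\varepsilon/2,\qquad \varepsilon_1=\varepsilon_2/(80m^3T).$$

The bias is then at most half the accuracy that Lemma 4 needs for the target $\varepsilon_2$. We obtain $M$ with violated $\nu_2$-weight at most $\varepsilon_2$. So all tests for all $(i,\mathcal G(i))$ hold with probability at least $1-\varepsilon_1-\varepsilon/2\ge1-\varepsilon$. Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* Now $d_{ij}=D_{ij}$ for $M=A^\top A$, so (C1)–(C3) are linear in $M$. Let $B$ be the ball of radius $r$ around $A^\top A+rI$. Each inequality involves at most $2N$ dissimilarities, and each dissimilarity changes by at most $8r\Gamma^2$ on $B$. Since $16Nr\Gamma^2<1/\Gamma$, all inequalities other than the identities hold strictly on $B$.

Conditions (C2) and (C3) imply (T1), so Step 1 applies with $\rho=\eta/N$. The annotator (4) is complete. Hence, on a good instance, assigning each point to its $M_1$-nearest member of $\mathcal R$ gives the true groups.

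For each point $i$, form the strict versions of (C1)–(C3) with $i$ as the representative of its computed group $\mathcal G$, omitting the identities. Give them the weight $r_i-\eta/|\mathcal G|$. On a good instance this weight has mean $(1-\eta)\mathbf 1[i\in\mathcal R^*]$. Apply Lemma 4 with target $(1-\eta)\varepsilon/2$, taking $\varepsilon_1$ inverse-polynomially small as before. The resulting map $M^{1/2}$ satisfies (C1)–(C3) with probability at least $1-\varepsilon$. ∎

*Proof of Proposition 1.* Consider the positive semidefinite matrices of norm at most $\Gamma^2+n$ whose entries are multiples of $r/n$. There are $\exp(O(n^2\log(n\Gamma)))$ of them. Keep a matrix if, on every example, its decoder returns a partition each of whose blocks meets the summary exactly once. One of the matrices lies in the ball of Lemma 2, and it is kept by Lemma 3.

Suppose a matrix decodes an instance to a wrong partition. If some block contains points of two groups, both points are picked with probability at least $\rho^2$. Otherwise the partition strictly refines the true one, and has more blocks than the summary has points. So a matrix with error above $\varepsilon$ is discarded by each example with probability at least $\rho^2\varepsilon$. A union bound completes the proof. ∎

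## 2 Proofs of the Lower Bounds

We first prove Theorem 3. The points will have positions along a hidden direction, all distinct except for one pair. The summary omits one point of the pair. We need the positions to look like independent Gaussians even when the omitted point is known. We also need both points of the pair to be equally likely to be omitted, given all the positions.

Put $K=\lfloor n^{1/7}\rfloor$, $h=1/K$ and $N=2K^6+1$. A quantity is *negligible* if it is at most $e^{-\Omega(K^2)}$, with an absolute constant. Multiplying by a polynomial in $K$ preserves this property.

### 2.1 A Norm on Measures

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, $\varphi$ its density, and $H_l$ its orthonormal Hermite polynomials. For $0\le b<1$, Mehler's formula gives

$$\sum_l b^lH_l(a)H_l(a')=\frac{1}{\sqrt{1-b^2}}\exp\frac{2baa'-b^2(a^2+a'^2)}{2(1-b^2)}\le\frac{e^{(a^2+a'^2)/4}}{\sqrt{1-b^2}}. \tag{5}$$

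For a measure $\mu$ on $\mathbb R^d$, possibly signed or complex, with $\int e^{\|a\|^2/4}d|\mu|<\infty$, define

$$\hat\mu_\alpha=\int H_\alpha\,d\mu,\qquad \|\mu\|^2=\sum_{\alpha\in\mathbb N^d}2^{-|\alpha|}|\hat\mu_\alpha|^2,$$

where $H_\alpha(a)=\prod_lH_{\alpha_l}(a_l)$. Cramér's bound $|H_l(a)|=O(e^{a^2/4})$ justifies the exchanges of sums and integrals below. This is a Hilbert norm, it is multiplicative on product measures, and it bounds the total mass. On $\mathbb R$,

$$\|\gamma\|=1,\qquad\langle\gamma,\mu\rangle=\mu(\mathbb R),\qquad\|\delta_a\|^2=\tfrac2{\sqrt3}e^{a^2/3}.$$

In particular, $\varphi(a)\|\delta_a\|^2\le1$ and $\varphi(a)\|\delta_a\|\le e^{-a^2/3}$.

Let $\psi(v)=\operatorname{sinc}(v)\operatorname{sinc}(v/2)$, where $\operatorname{sinc}v=\sin(\pi v)/(\pi v)$. Then $|\psi|\le1$ and $\psi(v)=O(v^{-2})$. Its Fourier transform $\hat\psi$ is the trapezoid equal to $1$ on $[-\pi/2,\pi/2]$ and to $0$ outside $(-3\pi/2,3\pi/2)$.

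**Lemma 5** *Uniformly over translates $\Lambda$ of $h\mathbb Z$ and over $a\in\mathbb R$, the following two measures have negligible norm:*

$$\gamma-\sum_{t\in\Lambda}h\varphi(t)\delta_t,\qquad\qquad \varphi(a)\delta_a-\sum_{t\in\Lambda}\psi\Big(\frac{t-a}{h}\Big)\varphi(t)\delta_t.$$

*Proof.* The measure $E_\omega=e^{\mathrm i\omega t}\gamma(dt)$ has coefficients $(\mathrm i\omega)^le^{-\omega^2/2}/\sqrt{l!}$, so $\|E_\omega\|=e^{-\omega^2/4}$. Apply Poisson summation to each function $\varphi H_l$. It shows that $\sum_{t\in\Lambda}h\varphi(t)\delta_t$ has the same coefficients as $\gamma$ plus unimodular multiples of $E_{2\pi kK}$, $k\in\mathbb Z\setminus\{0\}$. This proves the first claim.

Fourier inversion gives $\varphi(t)\delta_t=\frac1{2\pi}\int e^{-\mathrm i\omega t}E_\omega\,d\omega$, coefficient by coefficient. So the second measure equals

$$\frac1{2\pi}\int e^{-\mathrm i\omega a}\Big[1-\sum_{t\in\Lambda}\psi\Big(\frac{t-a}h\Big)e^{-\mathrm i\omega(t-a)}\Big]E_\omega\,d\omega.$$

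By Poisson summation, the inner sum is $\hat\psi(h\omega)$ plus unimodular multiples of $\hat\psi(h\omega+2\pi k)$, $k\ne0$. The bracket therefore vanishes for $|\omega|\le\pi K/2$, and has modulus at most $2$ everywhere. The norm is at most $\frac1\pi\int_{|\omega|>\pi K/2}e^{-\omega^2/4}d\omega$, which is negligible. ∎

### 2.2 A Hidden Symmetric Collision

Let $c_1,\dots,c_N$ be the multiples of $K^{-3}$ in $[-K^3,K^3]$. For $0\le l\le N$, let $\Lambda_l=h\mathbb Z+lh/(N+1)$. Distinct grids are at distance at least $h/(N+1)$. Define

$$q_l=e^{-|c_l|/K},\qquad Q(s)=e^{1-|s|/K},\qquad\theta_l(s)=\frac{q_l}{Q(s)}\,\mathbf 1\big[|s-c_l|\le K\big].$$

Whenever $|s-c_l|\le K$, we have $e^{-2}\le\theta_l(s)\le1$.

For $i\ne j$, consider the position vectors $t$ with $t_i=t_j=s\in\Lambda_0$ and $t_l\in\Lambda_l$ for all other $l$. Let $\mu_{ij}$ be the measure on $\mathbb R^N$ that gives the vector $a=(t_l-c_l)_l$ the mass

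$$Q(s)\,\theta_i(s)\,\theta_j(s)\ \prod_{l=1}^Nh\varphi(a_l)\ \int_0^1\prod_{l\ne i,j}\Big[1-x\,\theta_l(s)\,\psi\Big(\frac{t_l-s}h\Big)\Big]dx. \tag{6}$$

Each bracket lies in $[0,2]$, so $\mu_{ij}\ge0$. Clearly $\mu_{ij}=\mu_{ji}$. The brackets push the other points away from $s$, by the amount needed to offset the attraction between $i$ and its unknown partner.

Put $\mu_i=\sum_{j\ne i}\mu_{ij}$. The sum $\sum_{t\in\Lambda}h\varphi(t)e^{t^2/4}$ is bounded by an absolute constant for every translate $\Lambda$ of $h\mathbb Z$. So there is an absolute constant $C\ge2$ with

$$\int e^{\|a\|^2/4}\,d\mu_i\le C^N. \tag{7}$$

**Lemma 6** *For every $i$, the norm $\|\mu_i-q_i\gamma^{\otimes N}\|$ is negligible.*

*Proof.* Only $s\in\Lambda_0$ with $|s-c_i|\le K$ contribute, and there are at most $2K^2+1$ of them. For such $s$ let

$$w_l=\theta_l(s)\,h\,\varphi(s-c_l),\qquad X_l=w_l\,\delta_{s-c_l}.$$

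Then $\|X_l\|^2\le w_l\le1$. For $x\in[0,1]$, it follows that

$$\|\gamma-xX_l\|^2=1-2xw_l+x^2\|X_l\|^2\le1-xw_l. \tag{8}$$

In the tensor products below, the factor with index $l$ acts on coordinate $l$. For fixed $s$ and $x$, the measure (6) is $Q(s)$ times a product measure. Its factors $i$ and $j$ are $X_i$ and $X_j$. By Lemma 5, with $\Lambda=\Lambda_l-c_l$ and $a=s-c_l$, each other factor is within negligible distance of $\gamma-xX_l$. By (8), we may replace these factors one at a time at negligible total cost. Since $Q\le e$, up to an error of negligible norm we have

$$\mu_i\approx\sum_sQ(s)\,X_i\otimes\int_0^1\sum_{j\ne i}X_j\otimes\bigotimes_{l\ne i,j}(\gamma-xX_l)\,dx.$$

The integrand is $-\frac{d}{dx}\bigotimes_{l\ne i}(\gamma-xX_l)$. Therefore

$$\mu_i\approx\sum_sQ(s)X_i\otimes\gamma^{\otimes(N-1)}\ -\ \sum_sQ(s)X_i\otimes\bigotimes_{l\ne i}(\gamma-X_l). \tag{9}$$

We have $Q(s)X_i=q_i\,h\varphi(s-c_i)\delta_{s-c_i}$, of norm at most $q_ih\,e^{-(s-c_i)^2/3}$. Extending the sum of the latter expression to all $s\in\Lambda_0$ changes it negligibly. By Lemma 5, the first term of (9) is within negligible distance of $q_i\gamma^{\otimes N}$.

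By (8), each summand of the second term has norm at most $q_i\exp(-\frac12\sum_{l\ne i}w_l)$. There are two cases.

- If $|c_i|\ge K^3-2K$, then $q_i\le e^{2-K^2}$.
- Otherwise $|s|\le K^3-K$. At least $K^3$ indices $l\ne i$ then have $|s-c_l|\le1$, and each has $w_l\ge e^{-2}\varphi(1)/K$. So $\sum_{l\ne i}w_l=\Omega(K^2)$.

In both cases the second term is negligible. ∎

Let $Z=\sum_i\mu_i(\mathbb R^N)$ and $Z_0=\sum_iq_i$. The indices with $|c_i|\le K$ show that $Z_0\ge K^4/2$. By Lemma 6, $|Z-Z_0|$ is negligible. Hence so is the norm of

$$\Delta_i=\frac{\mu_i}Z-\frac{q_i}{Z_0}\gamma^{\otimes N}.$$

### 2.3 Proof of Theorem 3

*The tasks.* Fix a unit vector $u\in\mathbb R^n$. Put

$$\sigma=\frac{h}{40n(N+1)},\qquad\beta=\sqrt{1-\sigma^2},\qquad\kappa=\frac{2(N+1)}h.$$

Draw an unordered pair $\{i,j\}$ and a vector $a$ with probability $2\mu_{ij}(\{a\})/Z$. Draw independent standard Gaussian vectors $z_1,\dots,z_N\in\mathbb R^n$, and set

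$$g_l=\beta a_lu+z_l-(1-\sigma)\langle u,z_l\rangle u,\qquad y_l=(g_l,c_l),\qquad A=\kappa\,(u^\top,1).$$

The groups are $\{i,j\}$ and the remaining singletons. The set $\mathcal R^*$ omits a uniformly random member of the pair. The task is this distribution conditioned on the event that $\|a\|\le n$ and all $\|z_l\|\le n$. By (7), Markov's inequality and Gaussian tails, this event has probability at least $1-e^{-n}$.

On this event, $|\langle u,g_l\rangle-a_l|\le2\sigma n$, so $|Ay_l-\kappa t_l|\le0.1$. Positions on distinct grids are at least $2$ apart after scaling by $\kappa$. Thus $d_{ij}\le0.2$, and all other distances between distinct points are at least $1.8$. Condition (C1) holds with equality. Conditions (C2) and (C3) hold with slack at least $0.3$, for both Euclidean and squared distances. Also $\|A\|_F\le8n$ and $\|y_l\|\le3n$.

A uniform annotator omits each member of the pair with probability $1/2$, given the dataset and its groups. So do $\mathcal R^*$ and the annotator (4). In all three cases an example is equivalent to $(g,i)$, where $i$ is the omitted point. Before conditioning, $(a,i)$ has law $\mu_i/Z$, because $\mu_{ij}=\mu_{ji}$. Let $P_u$ be the law of $(g,i)$ before conditioning.

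*Correlations.* Under the reference law $P_0$, let $g$ be standard Gaussian, and let $i$ be independent of $g$ with probabilities $q_i/Z_0$. We take densities and inner products with respect to the Gaussian measure times counting measure on $[N]$.

The kernel (5) with $b=\beta$ is the density of $\mathcal N(\beta a,\sigma^2)$ relative to $\gamma$. So $P_u-P_0$ has density

$$L_u(g,i)=\sum_\alpha\beta^{|\alpha|}\,\hat\Delta_{i,\alpha}\,H_\alpha\big(\langle u,g_1\rangle,\dots,\langle u,g_N\rangle\big).$$

For a standard Gaussian vector $z$, we have $\mathbb E\,H_l(\langle u,z\rangle)H_{l'}(\langle v,z\rangle)=\mathbf 1[l=l']\langle u,v\rangle^l$. Hence

$$\langle L_u,L_v\rangle=\sum_i\sum_\alpha\big(\beta^2\langle u,v\rangle\big)^{|\alpha|}\hat\Delta_{i,\alpha}^2.$$

If $|\langle u,v\rangle|\le1/2$, this is at most $\zeta:=\sum_i\|\Delta_i\|^2$ in absolute value, and $\zeta$ is negligible. For $u=v$, use (5) with $b=\beta^2$, the bound (7), and $1-\beta^4\ge\sigma^2$. They give

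$$\langle L_u,L_u\rangle\le\chi:=N\sigma^{-N}(2C^N)^2=e^{O(n^{6/7}\log n)}=e^{o(n)}.$$

*Queries.* This last step is the usual counting argument [18, 19]. For small enough $c$, random sampling gives a set $U$ of at least $e^{2cn}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. These vectors index our family of tasks. Decrease $c$ so that $\tau=e^{-cn^{2/7}}$ satisfies $\tau^2\ge8N\zeta$.

For a query $f$, let $W$ be the set of $u\in U$ with $\mathbb E_{P_u}f-\mathbb E_{P_0}f>\tau/2$. Since $\langle f,f\rangle\le N$, Cauchy–Schwarz gives

$$\frac{|W|^2\tau^2}4\le\Big\langle f,\sum_{u\in W}L_u\Big\rangle^2\le N\big(|W|\chi+|W|^2\zeta\big).$$

So $|W|\le8N\chi/\tau^2=e^{o(n)}$. The same holds for $-f$. Conditioning changes an expectation by at most $2e^{-n}\le\tau/2$. Thus $\mathbb E_{P_0}f$ is a valid answer for all but $e^{o(n)}$ of the tasks.

Fix the algorithm's random bits, and answer each query with its mean under $P_0$. Let $S$ be the resulting summarizer. Add the query

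$$f=\mathbf 1\big[S(\mathcal Y)=[N]\setminus\{i\}\big],$$

whose mean under $P_0$ is at most $1/Z_0$. All answers are valid for all but a fraction $(e^{cn}+1)e^{o(n)}/e^{2cn}=o(1)$ of the tasks.

For any of these tasks, a correct summary equals the observed one with conditional probability $1/2$. So $S$ is correct with probability at most $2/Z_0+2\tau\le4K^{-4}+2\tau\le n^{-1/2}$. Averaging over the random bits completes the proof. ∎

### 2.4 Proof of Proposition 2

We follow the reduction scheme of [22]. For a tuple $S$, let $v_S=\sum_{l=1}^k2^{l-1}e_{S_l}\in\mathbb R^n$, where $e_1,\dots,e_n$ is the standard basis. The integer $a=\langle x,v_S\rangle$ encodes $x_S$, so we regard $P$ as a function on $\{0,\dots,2^k-1\}$. Let $J=P^{-1}(1)$.

(a) The dataset consists of $(v_S,0)$ and the points $(0,b+0.1)$ for $b\in J$. Take $A=2(x^\top,1)$. If $P(a)=1$, the first point is at distance $0.2$ from one other point, and these two form a group. All other distances are at least $1.8$, and all other groups are singletons. Let $\mathcal R^*$ omit the first point exactly when $P(a)=1$. Then (C1)–(C3) hold. Every correct summary has size $|J|+1-P(a)$, and so reveals $P(a)$.

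(b) The dataset consists of $(0,-1)$, $(0,-\frac14)$, $(0,\frac14)$ and, for each $b\in J$, the points $(v_S,\frac12-b)$ and $(-v_S,\frac12+b)$. Take $A=\kappa(x^\top,1)$ with $\kappa=2^{-k-2}/N$, and let all points form one group. Then (C3) holds and (C2) is vacuous. Let $\mathcal R^*$ consist of the median point, which is the unique medoid, so that (C1) holds.

Up to the factor $\kappa$, the two points of $b$ are mapped to $\frac12\pm(a-b)$. Both values have modulus at least $\frac12$. They are both positive if $a=b$, and have opposite signs otherwise. So the median point is $(0,\frac14)$ if $P(a)=1$, and $(0,-\frac14)$ if $P(a)=0$.

In both cases a training example can be computed from $(S,P(x_S))$, with $N=O_k(1)$ and $\Gamma=O_k(\sqrt n)$. A polynomial-time learner thus uses fewer than $n^s$ examples for large $n$, with $s$ independent of $k$. Choose $k$ and $P$ for this $s$. Train on all but one of the given tuples, and use the learned summarizer to predict the last bit. The prediction is right with probability at least $0.9$ for the generator, and $1/2$ for uniform bits. This advantage exceeds $1/3$, contradicting the assumption. ∎
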